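# Is the Maximum Makespan Typical? Random Job Priorities upon Uniform Multiprocessor Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When job priorities are unknown at design-time, a mode transition is analyzed by maximizing the makespan of the remaining jobs over all priority assignments. We ask how representative this maximum is. We consider independent jobs released together upon a uniform platform of at most $m$ CPUs, under a global, preemptive, strongly work-conserving scheduler with fixed job priorities. For every job set and platform, we give an expression that lies within an absolute constant factor of the mean makespan over all assignments. We deduce that the largest possible ratio of the maximum to the mean is $(1+o(1))\ln m/\ln\ln m$, and that the same holds for the ratio of the mean to the minimum. For fixed $0<\gamma<1$, replacing the mean by the expected largest makespan among $\lceil\exp(m^\gamma)\rceil$ independent random assignments changes the first leading constant only from $1$ to $1-\gamma$.

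## 1 Introduction

A multi-mode real-time application replaces one task set by another when a mode change is requested. The old-mode jobs that are still active, called *rem-jobs*, must be completed. The synchronous protocol SM-MSO of Nélis, Meumeu Yomsi, Andersson and Goossens [1] enables the new mode only afterwards, so the length of a transition is the makespan of the rem-jobs.

Under a Fixed-Job-Priority (FJP) scheduler such as EDF, the priorities of the rem-jobs depend on their release times. The analysis of [1] therefore bounds the *maximum* makespan over all priority assignments, and its simulations compute this maximum by enumerating the $10!$ assignments of ten jobs.

What do the other assignments look like? If most are close to the maximum, then the analysis is not pessimistic, and a few random tests estimate the worst transition. If most are close to the minimum, then little is gained by choosing priorities carefully. Upon identical platforms both statements hold within a factor 2. We show that both fail upon uniform platforms, and we determine by how much.

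Uniformly random priorities have a simple interpretation. If the old-mode tasks share a relative deadline and release their last jobs at independent instants with a common continuous distribution, then EDF orders these jobs uniformly at random.

### 1.1 Related work

Among the results on *worst-case* assignments, the following are the closest.

▷ Upon identical platforms, every assignment is within a factor 2 of the optimum, by Graham's argument [2]. Funk, Goossens and Baruah [3] adapted this kind of argument to uniform platforms.

▷ The authors of [1] give three upper-bounds on the maximum makespan upon uniform platforms. They also show that the direct analogue of Graham's bound is invalid.

▷ Ebenlendr and Sgall [4] study the same schedules as preemptive list schedules. Relative to the preemptive optimum, an arbitrary list has worst-case ratio $\Theta(\log m)$, whereas longest-job-first loses at most a factor 2.

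The results on *random* orders that we know of concern non-preemptive scheduling.

▷ Upon identical machines, list scheduling keeps its asymptotic ratio 2 in random order [5], and other algorithms do better [6].

▷ Upon unrelated machines, Im et al. [7] give an $O(\log m/\log\log m)$-competitive algorithm based on a potential function, and an $\Omega(\log m/\log\log m)$ lower bound for greedy graph balancing. See also [8].

These works treat other schedulers, and they compare a random order with the optimum. We are not aware of an earlier analysis of random priorities for the scheduler of [1] upon uniform platforms.

### 1.2 Contribution and paper organization

Sections 2 and 3 give the model and three basic lemmas. Within this model, we prove three key results.

1. **The mean makespan** (Section 4). For every instance, it lies between $\Phi/5$ and $74\,\Phi$, where $\Phi$ is the one-parameter minimum of Definition 2. A tail bound also gives a probabilistic validity test for SM-MSO.
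2. **The mean and the maximum** (Section 5). Their largest ratio upon at most $m$ CPUs is $(1+o(1))\ln m/\ln\ln m$. We also determine the effect of sampling $\lceil\exp(m^\gamma)\rceil$ assignments.
3. **The mean and the minimum** (Section 6). Their largest ratio is also $(1+o(1))\ln m/\ln\ln m$. The same holds relative to the preemptive optimum, which gives the random-order counterpart of the bound of [4], with its leading constant.

Section 7 lists open problems.

## 2 Models of computation and specifications

### 2.1 Job specifications

A set $J=\{J_1,\dots,J_n\}$ of independent jobs is released at time $0$, with processing times $c_1\ge\dots\ge c_n>0$. We put $c_{n+1}=0$. A job is *active* until it completes. For $x\ge 0$, let

$$Q(x)=\sum_{i=1}^n (c_i-x)^+ .$$

This is the work that would remain if every job received up to $x$ units of execution. The function $Q$ is continuous and strictly decreasing on $[0,c_1]$.

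### 2.2 Platform specifications

The platform has $m$ CPUs of speeds $s_1\ge\dots\ge s_m>0$. Unlike [1], we index the fastest CPU first. We put $s_k=0$ for $k>m$ and $S(k)=s_1+\dots+s_k$. Linear interpolation extends $S$ to a concave function on $[0,\infty)$.

Let $\kappa:[0,S(m)]\to[0,m]$ be the inverse of $S$ on $[0,m]$, and let

$$h(v)=\kappa(v)/v,\qquad h(0)=1/s_1 .$$

Thus $1/h(v)$ is the average speed of the fastest CPUs whose speeds add up to $v$. The function $\kappa$ is convex. The function $h$ is continuous and non-decreasing, equals $1/s_1$ on $[0,s_1]$, and is at most $m/S(m)$.

### 2.3 Scheduler specifications

A priority assignment is a total order on $J$. The scheduler is *strongly work-conserving* [1]: at every instant, the active job with the $k$-th highest priority runs at speed $s_k$. Preemptions and migrations are free.

**Definition 1 (Minimum, mean and maximum makespan).** Let $\mathrm{ms}$ be the makespan under an assignment drawn uniformly among the $n!$ possible ones. Its minimum, mean and maximum are denoted by $\mathrm{ms}_{\min}$, $\mathrm{ms}_{\mathrm{avg}}$ and $\mathrm{ms}_{\max}$.

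We generate the random assignment with independent *keys* $\theta_i$, uniform in $[0,1]$. A smaller key means a higher priority.

Any $k$ jobs execute at a total rate of at most $S(k)$, so every makespan is at least

$$\mathrm{opt}=\max_{1\le k\le n}\frac{c_1+\dots+c_k}{S(k)} .$$

This is the optimal preemptive makespan [9]. In particular, every makespan is at least $c_1/s_1$ and at least $\lambda_0=Q(0)/S(m)$.

**Definition 2 (The estimator $\Phi$).** For $\lambda\ge\lambda_0$, let

$$I(\lambda)=\int_0^{c_1}h\!\left(\frac{Q(x)}{\lambda}\right)dx,\qquad\text{and let}\qquad \Phi=\min_{\lambda\ge\lambda_0}\{\lambda+I(\lambda)\}.$$

The intuition is as follows. Suppose that the jobs enter the platform steadily, in priority order, during $\lambda$ time units. The jobs that have executed more than $x$ units then use a total speed of about $Q(x)/\lambda$, on the fastest CPUs. Hence $I(\lambda)$ estimates the time that the longest job spends in the system. Upon identical CPUs of speed 1 we get $\Phi=\sum_i c_i/m+c_1$, which is essentially Graham's bound.

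## 3 Some basic results

The following property holds because all jobs are released together and a higher priority never means a lower speed.

**Property 1.** Of two jobs that are active at the same instant, the one with the higher priority has executed at least as much as the other.

**Lemma 1 (Predictability, see [10]).** *For a fixed assignment, reducing processing times or deleting jobs does not delay the completion of any other job, nor of a reduced one.*

*Proof.* Proceed by decreasing priority. If no higher-priority job is delayed, then at every instant the current job has no more active jobs ahead of it than before. It therefore runs at least as fast until it completes. ∎

The next lemma is a form of the argument of [2, 3].

**Lemma 2.** *Suppose that a job is active throughout an interval of length $d$. Suppose that it executes $w$ units in this interval, while the higher-priority jobs execute at most $R$ units. Then, for every $v\in(0,S(m)]$,*

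$$d\le R/v+h(v)\,w .$$

*Proof.* When $y$ higher-priority jobs are active, they execute at total rate $S(y)$ and the job runs at speed $s_{y+1}$. By concavity,

$$v=S(\kappa(v))\le S(y)+(\kappa(v)-y)\,s_{y+1}\le S(y)+\kappa(v)\,s_{y+1}.$$

Integrate over the interval and divide by $v$. ∎

The last lemma, an analogue of Wald's lower bound on a renewal function, is used only in our examples.

**Lemma 3.** *Under Shortest-Job-First, where $J_n$ has the highest priority and $J_1$ the lowest, the makespan is at least*

$$\sum_{k=1}^n (c_k-c_{k+1})\frac{k}{S(k)} .$$

*Proof.* By Property 1, the jobs complete in priority order. Let $t_r\ge0$ be the time during which exactly $J_1,\dots,J_r$ are active. The makespan is $\sum_r t_r$, and $c_k=\sum_{r\ge k}t_r s_{r-k+1}$. After substitution in the sum, the coefficient of $t_r$ is

$$\frac{r s_1}{S(r)}-\sum_{k<r}\frac{k\,(s_{r-k}-s_{r-k+1})}{S(k)}\le\frac{r s_1-\sum_{k<r}k\,(s_{r-k}-s_{r-k+1})}{S(r)}=1. \qquad ∎$$

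## 4 The mean makespan

We first bound the mean from above by showing that the jobs advance like a pipeline. We then bound it from below by comparing each job with an additional probe job.

### 4.1 Upper-bounds on the mean makespan

**Lemma 4.** *Let $0=x_0<\dots<x_L=c_1$ and $v_0,\dots,v_{L-1}\in(0,S(m)]$. Put $\omega_l=\sum_{p\le l}1/v_p$ and*

$$\Lambda=\max_{l<L}\omega_lQ(x_l),\qquad H=\sum_{l<L}(x_{l+1}-x_l)\,h(v_l),\qquad \sigma=\sum_{l<L}\omega_l\sqrt{c_1Q(x_l)} .$$

*Then $\mathrm{ms}_{\mathrm{avg}}\le(\sqrt\Lambda+\sqrt{H+6\sigma})^2$ and, for every $u\ge0$,*

$$\Pr\Big[\mathrm{ms}>\big(\sqrt\Lambda+\sqrt{H+(6+u)\sigma}\big)^2\Big]\le e^{-2u^2}.$$

*Proof.* **Step 1: a bound for fixed keys.** For $l<L$, let

$$b_l=\sup_A\Big\{\sum_{j:\,\theta_j\in A}(c_j-x_l)^+-|A|\,Q(x_l)\Big\}\ge0,$$

where $A$ ranges over the subintervals of $[0,1]$. Put $Z=H+\sum_l\omega_lb_l$. We prove that

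$$\mathrm{ms}\le(\sqrt\Lambda+\sqrt Z)^2. \tag{1}$$

Fix $\mu>\Lambda$. Define $d_{L-1},\dots,d_0$, in this order, by

$$d_l=(x_{l+1}-x_l)\,h(v_l)+\frac{R_l}{v_l},\qquad R_l=\sum_{p=l}^{L-1}\Big(\frac{Q(x_p)\,d_p}{\mu}+b_p\Big). \tag{2}$$

The coefficient of $d_l$ on the right-hand side is $Q(x_l)/(\mu v_l)\le\Lambda/\mu<1$, so each equation has a unique solution, which is positive. Put $D_l=\sum_{p<l}d_p$.

*Claim: for every $i$ and every $0\le l\le L$, the remaining work of $J_i$ at time $\mu\theta_i+D_l$ is at most $(c_i-x_l)^+$.*

We use induction on the jobs by decreasing priority and, for each job, on $l$. The case $l=0$ is trivial. Assume the claim for $J_i$ and some $l<L$, and let $t=\mu\theta_i+D_l$.

Every higher-priority job $J_j$ satisfies $t-\mu\theta_j\ge D_l$. If $t-\mu\theta_j\ge D_L$, then $J_j$ is complete at time $t$. Otherwise $t-\mu\theta_j\in[D_p,D_{p+1})$ for some $p\ge l$, and $J_j$ has at most $(c_j-x_p)^+$ units left. For a given $p$, the keys of these jobs lie in an interval of length at most $d_p/\mu$. Their remaining work is thus at most $Q(x_p)d_p/\mu+b_p$. Altogether, the higher-priority jobs have at most $R_l$ units left at time $t$.

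By Lemma 2 and (2), during $[t,t+d_l]$ the job $J_i$ either completes or executes at least $x_{l+1}-x_l$ units. This proves the claim.

The claim for $l=L$ gives $\mathrm{ms}\le\mu+D_L$. Summing (2) yields

$$D_L=H+\sum_p\omega_p\Big(\frac{Q(x_p)d_p}{\mu}+b_p\Big)\le Z+\frac{\Lambda}{\mu}D_L .$$

Hence $\mathrm{ms}\le\mu+Z\mu/(\mu-\Lambda)$. The choice $\mu=\Lambda+\sqrt{\Lambda Z}$ gives (1).

**Step 2: the mean.** Fix $l$ and put $a_j=(c_j-x_l)^+$, so that $\|a\|_2^2\le c_1Q(x_l)$. Let

$$M(\theta)=\sum_ja_j\big(\mathbf 1[\theta_j\le\theta]-\theta\big).$$

Then $b_l\le2\sup|M|$. The process

$$\frac{M(\theta)}{1-\theta}=\sum_ja_j\Big(1-\frac{\mathbf 1[\theta_j>\theta]}{1-\theta}\Big)$$

is a martingale on $[0,1/2]$, with second moment $\|a\|_2^2$ at $\theta=1/2$. Doob's inequality gives $\mathbb E\sup_{\theta\le1/2}M(\theta)^2\le4\|a\|_2^2$. By symmetry, the same bound holds on $[1/2,1]$. Thus $\mathbb E\,b_l\le2\sqrt8\,\|a\|_2\le6\sqrt{c_1Q(x_l)}$, and $\mathbb EZ\le H+6\sigma$. The right-hand side of (1) is increasing and concave in $Z$, so Jensen's inequality gives the bound on the mean.

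**Step 3: the tail.** Changing $\theta_j$ changes $Z$ by at most $\delta_j=\sum_l\omega_l(c_j-x_l)^+$. By the triangle inequality, $\|\delta\|_2\le\sigma$. The bounded differences inequality [11] states that $\Pr[Z>\mathbb EZ+z]\le\exp(-2z^2/\|\delta\|_2^2)$ for $z\ge0$. Take $z=u\sigma$ and use (1). ∎

**Lemma 5.** *For $\lambda\ge\lambda_0$ and $u\ge0$, let*

$$F(\lambda,u)=\Big(2\sqrt\lambda+\sqrt{I(\lambda)+14(6+u)\sqrt{\lambda c_1/s_1}}\,\Big)^2 .$$

*Then $\mathrm{ms}_{\mathrm{avg}}\le F(\lambda,0)$ and $\Pr[\mathrm{ms}>F(\lambda,u)]\le e^{-2u^2}$.*

*Proof.* If $Q(0)\le\lambda s_1$, then every makespan is at most $\lambda$, since the fastest CPU is busy until the end.

Otherwise, put $v_l=2^{-l-1}Q(0)/\lambda\le S(m)$, and let $L-1$ be the first index with $v_l\le s_1$. Then $v_{L-1}>s_1/2$. Define $x_l$ by $Q(x_l)=2\lambda v_l$ for $l<L$, and put $x_L=c_1$.

For $l<L-1$ and $x\in[x_l,x_{l+1}]$, we have $v_l\le Q(x)/\lambda$. Moreover, $h(v_{L-1})=1/s_1$ is the minimum of $h$. Hence $H\le I(\lambda)$. Since $\omega_l\le2/v_l$, we also have $\Lambda\le4\lambda$ and

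$$\sigma\le2\sqrt{2\lambda c_1}\sum_{l<L}v_l^{-1/2}\le\frac{4\sqrt{\lambda c_1/s_1}}{1-2^{-1/2}}\le14\sqrt{\lambda c_1/s_1}.$$

Now apply Lemma 4. ∎

### 4.2 A lower-bound on the mean makespan

The next proof starts from the counting identity behind Little's law [12]. The lemma evaluates $I$ at the mean makespan itself, which is the form used in Section 5.

**Lemma 6.** *Let $T=\mathrm{ms}_{\mathrm{avg}}$. Then $I(T)\le2(T+c_1/s_1)\le4T$.*

*Proof.* Put $U=T+c_1/s_1$. For $0\le x\le c_1$, let $\psi_i(x)$ be the expected completion time of $J_i$ when its processing time is replaced by $x$, with $\psi_i(0)=0$. A job is affected only by higher-priority jobs. So for $x\le c_i$, this is also the expected first instant at which $J_i$ has executed $x$ units in the original schedule.

**Step 1: counting the jobs that have passed a threshold.** Fix $1\le k\le n$ and let $x=c_{k+1}$. Let $y(t)$ be the number of active jobs that have executed at least $x$ units at time $t$. By Property 1, these are the highest-priority active jobs. Therefore

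$$\int_0^{\mathrm{ms}}S(y(t))\,dt=Q(x),\qquad \mathbb E\int_0^{\mathrm{ms}}y(t)\,dt=\sum_{i\le k}\big(\psi_i(c_i)-\psi_i(c_{k+1})\big)=:Y_k .$$

We have $y\ge\kappa(S(y))$, and $\kappa$ is convex. Jensen's inequality for the probability measure $\frac1T\,\mathbb E\int_0^{\mathrm{ms}}(\cdot)\,dt$ gives

$$Y_k\ge T\,\kappa(Q(x)/T)=Q(x)\,h(Q(x)/T).$$

Put $I_j=\int_{c_{j+1}}^{c_j}h(Q(z)/T)\,dz$. The integrand is non-increasing, and $Q(c_{k+1})=\sum_{j\le k}j\,(c_j-c_{j+1})$. Hence $Y_k\ge\sum_{j\le k}j\,I_j$.

Multiply this inequality by $g_k=\frac1{k(k+1)}$ for $k<n$ and by $g_n=\frac1n$ for $k=n$, and sum over $k$. Since $\sum_{k\ge j}g_k=1/j$ and $\psi_i(0)=0$, we get

$$I(T)\le\sum_{i=1}^n\frac{\psi_i(c_i)}{i}-\sum_{k=1}^{n-1}\frac{1}{k(k+1)}\sum_{i\le k}\psi_i(c_{k+1}). \tag{3}$$

**Step 2: comparing the jobs with a probe.** Consider an additional job of processing time $x\le c_1$, the *probe*. For $0\le r\le n$, let $p_r(x)$ be its expected completion time when it is inserted after the first $r$ jobs of the random assignment. Once these jobs are complete, the probe runs on the fastest CPU, so $p_r(x)\le U$. Let

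$$\Psi(x)=\frac1{n+1}\sum_{r=0}^np_r(x)\le U .$$

This is the expected completion time of the probe under a uniformly random order of all $n+1$ jobs. Deleting $J_i$ leaves a uniformly random order in which the probe replaces $J_i$. By Lemma 1,

$$\psi_i(x)\le\Psi(x)\quad\text{for every } i. \tag{4}$$

Every position of an assignment is held by exactly one job, so $\sum_{i=1}^n\psi_i(x)=\sum_{r=0}^{n-1}p_r(x)$. Consequently,

$$\sum_{i=1}^n\big(\Psi(x)-\psi_i(x)\big)=p_n(x)-\Psi(x)\le U .$$

All terms on the left are non-negative by (4). Thus, for every $k$,

$$\sum_{i\le k}\psi_i(x)\ge k\,\Psi(x)-U. \tag{5}$$

Substituting (4) and (5) in (3) gives

$$I(T)\le\sum_{i=1}^n\frac{\Psi(c_i)}{i}-\sum_{k=1}^{n-1}\frac{\Psi(c_{k+1})}{k+1}+U=\Psi(c_1)+U\le2U .$$

Finally, $U\le 2T$ because $c_1/s_1\le T$. ∎

### 4.3 Accuracy of the estimator $\Phi$

**Theorem 1.** *For every job set and every uniform platform,*

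$$\Phi/5\le\mathrm{ms}_{\mathrm{avg}}\le74\,\Phi .$$

*Proof.* Since $T=\mathrm{ms}_{\mathrm{avg}}\ge\lambda_0$, Lemma 6 gives $\Phi\le T+I(T)\le5T$.

Conversely, let $\lambda$ attain the minimum in Definition 2. From $c_1/s_1\le I(\lambda)$ we get $\sqrt{\lambda c_1/s_1}\le\Phi/2$. Lemma 5 then gives $T\le(2+\sqrt{43})^2\,\Phi<74\,\Phi$. ∎

**Example 1.** Fix $0<\delta<1$, and let $n=m$ and $c_k=s_k=k^{-\delta}$. Longest-job-first completes every job at time 1, so $\mathrm{ms}_{\min}=\lambda_0=1$. Lemma 3 gives $\mathrm{ms}_{\max}=\Omega(\log m)$.

Put $p=\delta/(1-\delta)$. With constants depending on $\delta$, we have $h(v)=\Theta(1+v^p)$, and $Q(x)=\Theta(x^{-1/p})$ for $m^{-\delta}\le x\le1/2$. The other values of $x$ contribute $O(1)$ to $I(\lambda)$. Hence $I(\lambda)=\Theta(1+\lambda^{-p}\log m)$, and Theorem 1 gives

$$\mathrm{ms}_{\mathrm{avg}}=\Theta\big((\log m)^{1-\delta}\big).$$

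The mean can thus be far from both extremes on the same instance.

### 4.4 A probabilistic validity test for SM-MSO

Lemmas 1 and 5 immediately give the following sufficient test.

**Validity Test 1 (SM-MSO, uniform platform, random priorities).** *Consider a transition in which each old-mode task has at most one rem-job, and the rem-jobs inherit their priorities from a uniformly random order of these tasks. Compute $F$ for the set containing one job of worst-case execution time per old-mode task. If $F(\lambda,u)$ is at most the smallest transition deadline for some $\lambda\ge\lambda_0$, then this transition meets all its transition deadlines with probability at least $1-e^{-2u^2}$.*

## 5 The mean and the maximum makespan

We derive an upper-bound on $\mathrm{ms}_{\max}/\mathrm{ms}_{\mathrm{avg}}$ from Lemma 6, show that it is asymptotically exact, and then extend both steps to repeated sampling.

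### 5.1 Upper-bounds on the ratio

**Lemma 7.** *Let $B>1$ and $\beta=m s_1/S(m)\in[1,m]$. Then*

$$\mathrm{ms}_{\max}\le(1+\log_B\beta+4B)\,\mathrm{ms}_{\mathrm{avg}}. \tag{6}$$

*Moreover, let $1\le k\le m$ be an integer and let $J^{(k)}$ consist of the $\min(k,n)$ longest jobs. Then*

$$\mathrm{ms}_{\max}\le\big(2+\log_B(m/k)+4B\big)\,\mathrm{ms}_{\mathrm{avg}}+\mathrm{ms}_{\max}(J^{(k)}). \tag{7}$$

*Proof.* Put $T=\mathrm{ms}_{\mathrm{avg}}$ and $f(x)=h(Q(x)/T)$. The function $f$ is continuous and non-increasing, with values in $[1/s_1,\,m/S(m)]$. Fix any assignment, and let $J_i$ be a job that completes last.

Suppose that $0<z\le c_i$ and $f(0)\le\rho f(z)$. Cut $[0,z]$ into at most $1+\log_B\rho$ intervals $[x,x']$ with $x<x'$ and $f(x)\le Bf(x')$. When $J_i$ first has executed $x$ units, the higher-priority jobs have at most $Q(x)$ units left, by Property 1. By Lemma 2 with $v=Q(x)/T$, the time that $J_i$ needs to go from $x$ to $x'$ is at most

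$$T+f(x)\,(x'-x)\le T+B\int_x^{x'}f .$$

Summing over the intervals and using Lemma 6, we find that $J_i$ has executed $z$ units by time

$$(1+\log_B\rho+4B)\,T. \tag{8}$$

Taking $z=c_i$ and $\rho=\beta$ proves (6).

For (7), let $x^*$ be the least $x\ge0$ with $Q(x)\le T\,S(k)$. If $x^*>0$, then $f(x^*)=k/S(k)\ge k/S(m)$. So by time (8) with $\rho=m/k$, the job $J_i$ has completed or has executed $x^*$ units. This also holds trivially if $x^*=0$.

If $J_i$ has not completed, then $J_i$ and the higher-priority jobs together have at most $Q(x^*)\le T\,S(k)$ units left. They execute at rate at least $S(k)$ while at least $k$ of them are active. After at most $T$ further time units, fewer than $k$ of them are therefore active. Their remaining processing times are dominated by those of $J^{(k)}$. By Lemma 1, they complete within $\mathrm{ms}_{\max}(J^{(k)})$ further time units. ∎

### 5.2 Accuracy of the upper-bound

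The constructions of Lemmas 8 and 10 use an integer $L\ge3$ and the parameters

$$q=\lceil\ln L\rceil,\qquad K=Lq^3 .$$

Note that $\ln(K^L)=(1+o(1))\,L\ln L$.

**Lemma 8.** *There is a sequence $\varepsilon_L\to0$ such that, for all integers $L\ge3$ and $r\ge1$, some instance with at most $rK^L$ CPUs satisfies*

$$\mathrm{ms}_{\max}\ge(1-\varepsilon_L)L,\qquad \mathrm{ms}_{\mathrm{avg}}\le1+\varepsilon_L,\qquad \Pr[\mathrm{ms}>1+\varepsilon_L]\le e^{-2r}.$$

*Proof.* For $l=0,\dots,L-1$, take

- a group of $rK^l$ CPUs of speed $(q/K)^l$, and
- a class of $rqLK^l$ jobs of processing time $z_l=(q/K)^l/(qL)$.

The total speed of group $l$ and the total work of class $l$ both equal $rq^l$. Put $V_l=r(1+q+\dots+q^l)$.

*The maximum.* Let $k$ be the number of jobs in classes $0,\dots,l$. Then $rqLK^l\le k\le2rqLK^l$. Hence $(c_k-c_{k+1})\,k\ge(1-q/K)\,rq^l$, while

$$S(k)\le V_l+k\,(q/K)^{l+1}\le rq^l\Big(\frac q{q-1}+\frac2q\Big).$$

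Each of these $L$ values of $k$ thus contributes at least $1-O(1/q)$ to the sum in Lemma 3.

*The mean and the tail.* Apply Lemma 4 with the thresholds $0<z_{L-1}<\dots<z_0$. For the interval that ends at $z_l$, choose $v=V_l$. At the left end of this interval we have $Q\le V_l$. Since $V_{p+1}\ge qV_p$, the corresponding weight is

$$\omega=\sum_{p\ge l}\frac1{V_p}\le\frac{q}{q-1}\cdot\frac1{V_l}.$$

Also, $h(V_l)\le2(K/q)^l$. It follows that

$$\Lambda\le\frac q{q-1},\qquad H\le\sum_lz_l\,h(V_l)\le\frac2q,\qquad \sigma\le2\sum_l\sqrt{\frac{z_0}{V_l}}\le\frac7{\sqrt{rqL}} .$$

With $u=\sqrt r$ we have $(6+u)\sigma\le49/\sqrt{qL}$. Both makespan bounds of Lemma 4 are then at most $1+o(1)$ as $L\to\infty$, uniformly in $r$. ∎

**Theorem 2.** *Over all job sets and all uniform platforms with at most $m$ CPUs, as $m\to\infty$,*

$$\sup\frac{\mathrm{ms}_{\max}}{\mathrm{ms}_{\mathrm{avg}}}=(1+o(1))\frac{\ln m}{\ln\ln m}.$$

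*Proof.* For the upper bound, use (6) with $B=\ln m/(\ln\ln m)^2$. For the lower bound, use Lemma 8 with $r=1$ and the largest $L$ such that $K^L\le m$. This $L$ is $(1+o(1))\ln m/\ln\ln m$. ∎

### 5.3 Accuracy of random simulation

An obvious substitute for the exhaustive enumeration of [1] is to simulate $N$ independent, uniformly random assignments and keep the largest makespan. Let $\mathrm{ms}^{(N)}$ be the expected result.

**Theorem 3.** *Fix $0<\gamma<1$ and let $N=\lceil\exp(m^\gamma)\rceil$. Over all job sets and all uniform platforms with at most $m$ CPUs, as $m\to\infty$,*

$$\sup\frac{\mathrm{ms}_{\max}}{\mathrm{ms}^{(N)}}=(1-\gamma+o(1))\frac{\ln m}{\ln\ln m}.$$

*Proof.* *Upper bound.* Let the platform have $m'\le m$ CPUs, and put $k=\min\{m',\lfloor m^\gamma/\ln m\rfloor\}$. For large $m$, we have $k\ge1$, $k!\le m^k\le N$ and $m'/k\le2m^{1-\gamma}\ln m$.

A random assignment orders $J^{(k)}$ in a worst possible way with probability at least $1/k!$. In that case its makespan is at least $\mathrm{ms}_{\max}(J^{(k)})$, by Lemma 1. This happens in some sample with probability at least $1-1/e>1/2$, so $\mathrm{ms}_{\max}(J^{(k)})\le2\,\mathrm{ms}^{(N)}$. Also $\mathrm{ms}_{\mathrm{avg}}\le\mathrm{ms}^{(N)}$. By (7),

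$$\mathrm{ms}_{\max}\le\big(4+\log_B(m'/k)+4B\big)\,\mathrm{ms}^{(N)} .$$

Take $B=\ln m/(\ln\ln m)^2$.

*Lower bound.* Use Lemma 8 with $r=\lceil m^\gamma\rceil$ and the largest $L$ such that $rK^L\le m$. This $L$ is $(1-\gamma+o(1))\ln m/\ln\ln m$. By (6), the instance has $\mathrm{ms}_{\max}=O(\ln m)$. Since $N\le2e^r$, a union bound gives

$$\mathrm{ms}^{(N)}\le1+\varepsilon_L+Ne^{-2r}\,\mathrm{ms}_{\max}=1+o(1),$$

whereas $\mathrm{ms}_{\max}\ge(1-\varepsilon_L)L$. ∎

## 6 The mean and the minimum makespan

We proceed as in Section 5, with Lemma 5 in place of Lemma 6.

### 6.1 Upper-bound on the ratio

**Lemma 9.** *Let $\lambda>1$ and $\alpha=S(m)/s_1\in[1,m]$. Then*

$$\mathrm{ms}_{\mathrm{avg}}\le\Big(2\sqrt\lambda+\sqrt{1+\log_\lambda\alpha+84\sqrt\lambda}\,\Big)^2\,\mathrm{opt}.$$

*Proof.* Scale the processing times so that $\mathrm{opt}=1$. Then $c_1\le s_1$ and $\lambda_0\le1$. By Lemma 5, it suffices to prove that $I(\lambda)\le1+\log_\lambda\alpha$.

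Let $0<x\le c_1$, and let $k$ be the number of jobs with $c_i\ge x$. Then $Q(x)+kx=c_1+\dots+c_k\le S(k)$, and so

$$h(Q(x))\le h(S(k))\le k/S(k)\le1/x. \tag{9}$$

Let $E=1+\lfloor\log_\lambda\alpha\rfloor$. Define $x_l$ by $Q(x_l)=Q(0)\lambda^{-l}$ for $0\le l<E$, and put $x_E=c_1$.

For $l<E-1$ and $x\in[x_l,x_{l+1}]$, we have $Q(x)/\lambda\le Q(x_{l+1})$. By (9), the integrand of $I(\lambda)$ is at most $1/x_{l+1}$ there. On the last interval, $Q(x)/\lambda\le S(m)\lambda^{-E}\le s_1$, so the integrand is $1/s_1\le1/c_1$. Each of the $E$ intervals therefore contributes at most 1. ∎

The bounds of Lemmas 7 and 9 depend on complementary parameters of the platform, since $\alpha\beta=m$. The mean is within a constant factor of the maximum whenever the average speed is comparable to $s_1$. It is within a constant factor of the minimum whenever the total speed is comparable to $s_1$.

### 6.2 Accuracy of the upper-bound

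The next proof extracts a bad order from a random one by cutting the range of the keys into equal slices. Im et al. [7] use the same device for graph balancing.

**Lemma 10.** *As $L\to\infty$, there are instances with at most $2K^L$ CPUs such that $\mathrm{ms}_{\min}=1$ and $\mathrm{ms}\ge(1-o(1))L$ with probability $1-o(1)$.*

*Proof.* For $l=1,\dots,L$, take $K^l$ CPUs of speed $q^{-l}$ and a class of $K^l$ jobs of processing time $q^{-l}$. Longest-job-first completes every job at time 1, and $\lambda_0=1$. Thus $\mathrm{ms}_{\min}=1$.

Retain a job of class $l$ if its key lies in $\big(\frac{L-l}L,\frac{L-l+1}L\big)$, and delete all other jobs. By Lemma 1, this does not increase the makespan. The retained jobs are in Shortest-Job-First order.

The number of retained jobs of class $l$ is binomial with mean $K^l/L\ge q^3$. By Chernoff's bound, with probability at least $1-Le^{-q^3/8}=1-o(1)$, every class $l$ retains at least $K^l/(2L)$ jobs. Assume this event, and let $k$ be the number of retained jobs in classes $1,\dots,l$. Then

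$$S(k)\le kq^{-l}+2(K/q)^{l-1}\le kq^{-l}\,(1+4/q^2).$$

Among the retained jobs, $c_k-c_{k+1}\ge(1-1/q)\,q^{-l}$. Lemma 3 now gives $\mathrm{ms}\ge L\,(1-1/q)/(1+4/q^2)$. ∎

**Theorem 4.** *Over all job sets and all uniform platforms with at most $m$ CPUs, as $m\to\infty$,*

$$\sup\frac{\mathrm{ms}_{\mathrm{avg}}}{\mathrm{ms}_{\min}}=(1+o(1))\frac{\ln m}{\ln\ln m}.$$

*The same holds with $\mathrm{opt}$ in place of $\mathrm{ms}_{\min}$.*

*Proof.* Recall that $\mathrm{opt}\le\mathrm{ms}_{\min}$. Both upper bounds follow from Lemma 9 with $\lambda=\ln m/(\ln\ln m)^2$. Both lower bounds follow from Lemma 10 with the largest $L$ such that $2K^L\le m$. ∎

## 7 Conclusion and open problems

Upon uniform platforms, the best, the typical and the worst priority assignments can give makespans of three different orders of magnitude. We determined the mean makespan within a constant factor on every instance, and its largest ratio to each extreme up to a factor $1+o(1)$. Table 1 collects these ratios.

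| Ratio | Identical platforms | Uniform platforms |
|---|---|---|
| $\mathrm{ms}_{\max}/\mathrm{ms}_{\min}$ | at most 2 [2] | $\Theta(\log m)$ [4] |
| $\mathrm{ms}_{\max}/\mathrm{ms}_{\mathrm{avg}}$ | at most 2 [2] | $(1+o(1))\ln m/\ln\ln m$, Theorem 2 |
| $\mathrm{ms}_{\max}/\mathrm{ms}^{(N)}$, $N=\lceil e^{m^\gamma}\rceil$ | at most 2 [2] | $(1-\gamma+o(1))\ln m/\ln\ln m$, Theorem 3 |
| $\mathrm{ms}_{\mathrm{avg}}/\mathrm{ms}_{\min}$ | at most 2 [2] | $(1+o(1))\ln m/\ln\ln m$, Theorem 4 |

*Table 1: Largest ratios upon at most $m$ CPUs, for fixed $0<\gamma<1$.*

Three problems remain open.

1. The constants of Theorem 1 are not optimized, and our extremal platforms are very large. The exact ratios for small $m$ are unknown.
2. The asynchronous protocol AM-MSO of [1] depends on all $m$ idle-instants, whereas we treated only the last one.
3. EDF with unequal relative deadlines induces non-uniform distributions of priorities. Inequality (1) holds for arbitrary distinct keys, but Lemma 6 relies on the symmetry of the uniform distribution.
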